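\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Weighted garbling and self-generation\\in stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a direct proof of a theorem of Kim and Obara on finite stochastic games with imperfect public monitoring. Under a full-dimensionality assumption, the limit set of perfect public equilibrium (PPE) payoffs common to all initial states grows weakly when monitoring improves in the weighted garbling order. The original proof rests on the characterization of this set by H\"orner, Sugaya, Takahashi, and Vieille, whose equilibria are built from long blocks of periods. We instead take the equilibrium payoff sets at one discount factor, shrink them, and add a ball. The resulting sets are self-generating, one period at a time, for patient players with the better monitoring structure. The proof uses only the basic recursive properties of PPE, and it also establishes that the limits exist.
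\end{abstract}

\textbf{Keywords:} Garbling, imperfect monitoring, perfect public equilibrium, self-generation, stochastic games

\medskip

\textbf{JEL Classification Numbers:} C72, C73

\section{Introduction}

This paper revisits the question of why patient players benefit from better monitoring in a stochastic game. In a repeated game with public randomization, the reason is simple. Players with a more Blackwell informative signal can average their old continuation payoffs over the garbling, and the averages are again equilibrium payoffs. In a stochastic game, the next state is itself part of the signal. The average then mixes payoffs that belong to different states, and it may be an equilibrium payoff at none of them.

\citet{KO} show that this obstacle disappears in the limit. Consider a finite game with public monitoring, and the PPE payoffs that are available from every initial state. Their main theorem says that, under full dimensionality, the limit of this set as $\delta\to1$ grows weakly when monitoring improves in the order of \emph{weighted garbling}, which generalizes Blackwell's order.

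Their proof has two parts. A short argument compares the values of a family of programming problems under the two monitoring structures. The theorem of \citet[henceforth HSTV]{HSTV} then identifies the sets defined by these values with the limit payoff sets. Most of the work lies in that theorem. Its proof divides time into long blocks, bounds discounted sums of payments along paths of states, and concatenates equilibria of finite-horizon games.

We replace both parts with a single one-period construction. Take the PPE payoff sets of the worse monitoring structure at one fixed discount factor. Shrink them, and add the same ball to each. The ball holds an imbalance, which collects everything that does not fit in the shrunken set of the current state. In each period, the players imitate the old equilibrium that is best in the direction of the imbalance. If the target payoff is interior, a one-line computation shows that the imbalance stays in the ball. Applied to two copies of the same monitoring structure, the construction also shows that the limits exist.

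No blocks, comparison of programs, or public randomization are involved. The programs of HSTV enter only because the full-dimensionality hypothesis is worded in terms of them. The Appendix converts that hypothesis into a ball of equilibrium payoffs by a second use of the same construction, so that no result of HSTV or of Kim and Obara is assumed.

\vspace{5mm}

\textbf{Related Literature}

\vspace{3mm}

The closest work is \citet{KO}, to whom the order and Theorem~\ref{thm:main} are due. One step of our argument is adapted from the proof of their Theorem~3: subtract from a payment a term that depends only on the next state, and garble the remainder, which lies in a half-space. They use this step to preserve the constraints of a program, whereas we use it to produce continuation payoffs.

Comparing monitoring structures through the self-generation method of \citet{APS} goes back to \citet{Kandori}. \citet{Kim} extends that comparison to stochastic games under a stronger notion of garbling, and shows that it can fail at a fixed discount factor when the next state and the signal are garbled jointly.

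Several other ingredients are familiar. Our estimate for the imbalance is the one behind the approachability theorem of \citet{Blackwell}, and curvature plays the same role in \citet{FL} and \citet{FLM}. Equilibria that are extreme in a common direction at all states appear in the upper bound of HSTV and in the algorithms of \citet{ABS}. State-dependent self-generating sets are used by \citet{PW} for games with infrequent transitions. Our contribution is the family of sets in Lemma~\ref{lem:sg}, which makes the limit characterization unnecessary.

Sections~\ref{sec:model} and~\ref{sec:wg} set out the game and the order. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:concl} offers closing remarks.

\section{Model}
\label{sec:model}

The setting is that of \citet{KO}. There are $N$ players, a finite set $S$ of states, and a finite set $A=\prod_i A_i$ of action profiles. When $a$ is played at state $s$, the payoff vector is $u(a,s)\in\R^N$ and the next state $t$ has distribution $q(\cdot|s,a)$. A \emph{monitoring structure} $\Pi=(Y,f)$ adds a signal $y$ from a finite set $Y$, so that $(t,y)$ has probability
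\[
p(t,y|s,a)=q(t|s,a)f(y|t,s,a).
\]
States and signals are public, and actions are private. We keep $u$ and $q$ fixed, and write $p'$ for the distribution induced by a second structure $\Pi'=(Y',f')$.

Players may use mixed actions, and they maximize average discounted payoffs with a common discount factor $\delta\in(0,1)$. A PPE is a profile of strategies that depend only on the public history and form a Nash equilibrium after each public history. Let $E^\delta(s;\Pi)$ be the set of PPE payoffs from state $s$, and put
\[
F^\delta(\Pi)\equiv\bigcap_{s\in S}E^\delta(s;\Pi),\qquad \eta_\delta\equiv\frac{1-\delta}{\delta}.
\]
We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ around $0\in\R^N$, and $\co$ for the convex hull. Limits of sets are in the Hausdorff distance.

A \emph{payment} is a function $x:S\times Y\to\R^N$. It \emph{enforces} $e\in\R^N$ at $s$ under $\Pi$ if $e$ is a Nash equilibrium payoff of the one-shot game
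\[
a\mapsto u(a,s)+\sum_{t,y}p(t,y|s,a)\,x(t,y).
\]
In that case $x+c$ enforces $e+c$ for every constant $c\in\R^N$.

Continuation payoffs $w':S\times Y\to\R^N$ \emph{generate} $w$ at $s$ if $w$ is a Nash equilibrium payoff of $a\mapsto(1-\delta)u(a,s)+\delta\sum_{t,y}p(t,y|s,a)w'(t,y)$. After division by $1-\delta$, this says that
\begin{equation}
\label{eq:gen}
w'/\eta_\delta\ \text{ enforces }\ w/\eta_\delta+w\ \text{ at } s.
\end{equation}
A family $(W_s)_{s\in S}$ is \emph{self-generating} if each $w\in W_s$ is generated at $s$ by some $w'$ with $w'(t,y)\in W_t$ for all $(t,y)$. We need two standard facts, which are due to \citet{APS} for repeated games.\footnote{States do not change the proofs. For (R1), continuations of a PPE are PPE, and the PPE form a closed subset of the compact space of public strategy profiles, on which payoffs are continuous. For (R2), iterating the decomposition defines a public strategy profile. Boundedness makes the promised payoffs equal to the actual ones, and the one-shot deviation principle applies.}
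\begin{itemize}
\item[(R1)] The sets $E^\delta(s;\Pi)$ are compact and form a self-generating family.
\item[(R2)] If nonempty bounded sets $W_s$ form a self-generating family, then $W_s\subseteq E^\delta(s;\Pi)$ for all $s$.
\end{itemize}

\section{Comparison of Monitoring Structures}
\label{sec:wg}

\begin{defn}[Kim and Obara]
$\Pi$ is a \emph{weighted garbling} of $\Pi'$ if there are numbers $\gamma_s^{t',y'}\ge0$ and distributions $\phi_s(\cdot,\cdot|t',y')$ on $S\times Y$ such that, for all $s$, $a$, $t$, and $y$,
\begin{equation}
\label{eq:wg}
p(t,y|s,a)=\sum_{(t',y')\in S\times Y'}\gamma_s^{t',y'}\phi_s(t,y|t',y')\,p'(t',y'|s,a).
\end{equation}
\end{defn}

Every monitoring structure is a weighted garbling of itself. Let $\bar\gamma$ denote the largest weight. Given a state $s$, the \emph{transform} of a payment $z$ for $\Pi$ is the following payment for $\Pi'$:
\[
z'(t',y')\equiv\gamma_s^{t',y'}\sum_{t,y}\phi_s(t,y|t',y')\,z(t,y).
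\]
By \eqref{eq:wg}, the expectation of $z'$ under $p'(\cdot,\cdot|s,a)$ equals that of $z$ under $p(\cdot,\cdot|s,a)$ for every $a$. Also $\max|z'|\le\bar\gamma\max|z|$, and if $\lambda\cdot z\le0$ everywhere for some vector $\lambda$, then $\lambda\cdot z'\le0$ everywhere.

\section{Weighted Garbling and the Limit PPE Payoff Set}
\label{sec:main}

\subsection{Assumptions}

The theorem refers to a set $\mathcal H(\Pi)$ defined by HSTV. For $\lambda\ne0$, let $k(\lambda)$ be the supremum of $\lambda\cdot v$ over all $v\in\R^N$ and payments $(x_s)_{s\in S}$ such that $x_s$ enforces $v$ at $s$ under $\Pi$ for each $s$, and
\begin{equation}
\label{eq:cycle}
\lambda\cdot\sum_{s\in T}x_s(\xi(s),\psi(s))\le0
\end{equation}
for all $T\subseteq S$, all permutations $\xi$ of $T$, and all $\psi:T\to Y$. Then
\[
\mathcal H(\Pi)\equiv\{v\in\R^N:\lambda\cdot v\le k(\lambda)\text{ for all }\lambda\neq0\}.
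\]
The second half of the theorem also uses the following condition.

\begin{assumption}
\label{ass:1}
For all $s,s'\in S$, the Hausdorff distance between $E^\delta(s;\Pi)$ and $E^\delta(s';\Pi)$ tends to $0$ as $\delta\to1$.
\end{assumption}

\subsection{Main Result}

The result to be proved is Theorem~2 of \citet{KO}.

\begin{thm}
\label{thm:main}
Let $\Pi$ be a weighted garbling of $\Pi'$, and let $\dim\mathcal H(\Pi)=N$. Then both limits below exist, and
\[
\lim_{\delta\to1}\bigcap_{s\in S}E^\delta(s;\Pi)\subseteq\lim_{\delta\to1}\bigcap_{s\in S}E^\delta(s;\Pi').
\]
If $\Pi$ and $\Pi'$ also satisfy Assumption~\ref{ass:1}, then the limits at each state exist, and $\lim_{\delta\to1}E^\delta(s;\Pi)\subseteq\lim_{\delta\to1}E^\delta(s';\Pi')$ for all $s,s'\in S$.
\end{thm}

We derive it from a comparison that starts at a single discount factor $\beta$.

\begin{thm}
\label{thm:fixed}
Let $\Pi$ be a weighted garbling of $\Pi'$, and fix $\beta\in(0,1)$ and $\epsilon>0$. For all $\delta$ close enough to $1$, the set $F^\delta(\Pi')$ contains every $v$ such that
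\[
v+B_\epsilon\subseteq\co E^\beta(s;\Pi)\quad\text{for all } s\in S.
\]
\end{thm}

The construction is contained in the next lemma. To obtain Theorem~\ref{thm:fixed}, we will take $K_s=E^\beta(s;\Pi)/\eta_\beta$.

\begin{lem}
\label{lem:sg}
Let $\Pi$ be a weighted garbling of $\Pi'$. Fix $\epsilon,C>0$, a point $v\in B_C$, and nonempty compact sets $K_s\subseteq B_C$, and write $h_s(\lambda)\equiv\max_{g\in K_s}\lambda\cdot g$. Suppose that, for each state $s$ and unit vector $\lambda$, some payment $x$ with values in $B_C$ enforces some $e\in B_C$ at $s$ under $\Pi$, where
\begin{equation}
\label{eq:key}
\lambda\cdot x(t,y)\le h_t(\lambda)\ \text{ for all }(t,y),\qquad
\lambda\cdot e\ge h_s(\lambda)+\lambda\cdot v+\epsilon.
\end{equation}
Then $v\in F^\delta(\Pi')$ whenever $\eta_\delta\le\epsilon^2/(4L^2)$, where $L\equiv(2\bar\gamma+3)C+\epsilon$.
\end{lem}

The idea is to write each promised payoff as $v+\eta_\delta(g+d)$, where $g\in K_s$ and $d$ is the imbalance. The players use the payment for the direction of $d$. Next period's $g$ is the best point of $K_t$ in that direction, and everything else is added to $d$. By \eqref{eq:key}, the addition points against $d$, and garbling preserves this property.

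\begin{proof}
Write $\eta=\eta_\delta$ and $R\equiv L^2/\epsilon$, so that $R\ge L\ge\max\{C,\epsilon\}$. Define
\[
W_s\equiv v+\eta\,(K_s+B_R).
\]
Each $W_s$ contains $v$, and all its points are within $2\eta R\le\epsilon/2$ of $v$. By (R2), it suffices to show that $(W_s)_s$ is self-generating under $\Pi'$.

Take $w=v+\eta(g+d)$ with $g\in K_s$ and $d\in B_R$, and choose a unit vector $\lambda$ with $d=|d|\lambda$. Let $x$ and $e$ satisfy \eqref{eq:key}. For each $t$, pick $g_t\in K_t$ with $\lambda\cdot g_t=h_t(\lambda)$, and let $z'$ be the transform of $z(t,y)\equiv x(t,y)-g_t$. Then $\lambda\cdot z'\le0$ and $|z'|\le2\bar\gamma C$. The next state has the same distribution under both structures. So, for every action profile, the payment $g_t+z'(t,y')$ has the same expectation under $\Pi'$ as $x$ has under $\Pi$. It therefore enforces $e$ at $s$ under $\Pi'$. Put
\[
\Delta(t,y')\equiv z'(t,y')+g+w-e,\qquad
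w'(t,y')\equiv v+\eta\big(g_t+d+\Delta(t,y')\big).
\]
Then $w'/\eta=(g_t+z')+(w/\eta+w-e)$ enforces $w/\eta+w$, so $w'$ generates $w$ by \eqref{eq:gen}.

Finally, \eqref{eq:key} and $|w-v|\le\epsilon/2$ give $\lambda\cdot\Delta\le-\epsilon/2$, and the triangle inequality gives $|\Delta|\le L$. Since $L^2=\epsilon R$ and $\epsilon\le R+|d|$,
\[
|d+\Delta|^2\le|d|^2-\epsilon|d|+L^2=|d|^2+\epsilon(R-|d|)\le R^2.
\]
Hence $w'(t,y')\in W_t$ for all $(t,y')$.
\end{proof}

The proof never asks the players to deliver $g$ itself. Apart from boundedness, it uses only the inequality $\lambda\cdot g\le h_s(\lambda)$, which holds in every direction. This is why the direction can change in every period, and why $K_s$ need not be convex.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $U>0$ be a bound on $|u|$, and take $C=U/(1-\beta)$ and $K_s=E^\beta(s;\Pi)/\eta_\beta$. Given $s$ and a unit vector $\lambda$, let $w$ maximize $\lambda\cdot w$ over $E^\beta(s;\Pi)$. The assumption on $v$ gives $\lambda\cdot w\ge\lambda\cdot v+\epsilon$. By (R1) and \eqref{eq:gen}, some payment with $x(t,y)\in K_t$ for all $(t,y)$ enforces $e=w/\eta_\beta+w=w/(1-\beta)$. Since $\lambda\cdot e=h_s(\lambda)+\lambda\cdot w$, condition \eqref{eq:key} holds. Lemma~\ref{lem:sg} applies, and its bound on $\eta_\delta$ does not depend on $v$.
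\end{proof}

\subsection{Passing to the Limit}

The hypothesis $\dim\mathcal H(\Pi)=N$ is needed only to supply one ball of equilibrium payoffs. The following fact, which does not involve garbling, is known from HSTV. The Appendix derives it from Lemma~\ref{lem:sg}.

\begin{lem}
\label{lem:ball}
Any closed ball in the interior of $\mathcal H(\Pi)$ is contained in $F^\delta(\Pi)$ for all $\delta$ close enough to $1$.
\end{lem}

For sets $X^\delta$, let $\liminf X^\delta$ consist of the points whose distance from $X^\delta$ tends to $0$ as $\delta\to1$. Let $\limsup X^\delta$ consist of those for which this happens along some sequence $\delta_n\to1$. Nonempty subsets of a fixed compact set converge exactly when these two sets coincide, and the common set is then the limit.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The convex set $\mathcal H(\Pi)$ has nonempty interior. By Lemma~\ref{lem:ball}, some ball $v_0+B_r$ with $r>0$ lies in $F^\delta(\Pi)$ for all $\delta$ near $1$. Define
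\[
E^*(\Pi)\equiv\Big\{v:\ \liminf_{\delta\to1}\,\max_{s\in S}\,\dist\big(v,E^\delta(s;\Pi)\big)=0\Big\}.
\]
Take $v\in E^*(\Pi)$ and $\theta\in(0,1)$. Choose $\beta$ such that every $E^\beta(s;\Pi)$ contains both $v_0+B_r$ and a point within $\theta r/2$ of $v$. Then every $\co E^\beta(s;\Pi)$ contains the ball of radius $\theta r/2$ around $(1-\theta)v+\theta v_0$. By Theorem~\ref{thm:fixed}, the center of this ball lies in $F^\delta(\Pi')$ for all $\delta$ near $1$. Since $\theta$ is arbitrary,
\begin{equation}
\label{eq:incl}
E^*(\Pi)\subseteq\liminf F^\delta(\Pi').
\end{equation}

The special case $\Pi'=\Pi$ gives
\[
E^*(\Pi)\subseteq\liminf F^\delta(\Pi)\subseteq\limsup F^\delta(\Pi)\subseteq E^*(\Pi),
\]
so $F^\delta(\Pi)\to E^*(\Pi)$. By Theorem~\ref{thm:fixed}, $F^\delta(\Pi')$ contains $v_0+B_{r/2}$ for all $\delta$ near $1$, so the same argument shows that $F^\delta(\Pi')\to E^*(\Pi')$. Now \eqref{eq:incl} is the first assertion.

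Under Assumption~\ref{ass:1}, $\limsup E^\delta(s;\Pi)\subseteq E^*(\Pi)$ for each $s$. Since $E^\delta(s;\Pi)$ contains $F^\delta(\Pi)$, it too converges to $E^*(\Pi)$. The same holds for $\Pi'$, and the second assertion follows.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The monotonicity theorem of Kim and Obara can be proved in the same manner as Kandori's, by exhibiting a self-generating family for the better monitoring structure. The old equilibrium payoff sets need not form such a family. When their convex hulls share an interior point, they do so for patient players after being shrunk, moved to that point, and enlarged by a ball. The required patience is explicit, and it depends on the garbling only through the largest weight. We have not revisited the other results of Kim and Obara, which concern the values of the programs, strongly symmetric equilibria, and different transition laws.

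\appendix
\section{Appendix: Omitted Proof}

\subsection{Proof of Lemma~\ref{lem:ball}}

\begin{proof}
Let $V$ be the ball. Choose $\epsilon>0$ with $V+B_{3\epsilon}\subseteq\mathcal H(\Pi)$, and write $h(\lambda)\equiv\max_{v\in V}\lambda\cdot v$. A \emph{scheme} consists of a vector $\hat v$, payments $x_s$ that enforce $\hat v$ at each state $s$, and vectors $b_s\in\R^N$. Say that it \emph{works} for a unit vector $\lambda$ if
\[
\lambda\cdot\hat v>h(\lambda)+\epsilon
\qquad\text{and}\qquad
\lambda\cdot\big(b_s+x_s(t,y)\big)<\lambda\cdot b_t\ \text{ for all }s,t,y.
\]

Some scheme works for any given unit vector $\mu$. Since $k(\mu)\ge h(\mu)+3\epsilon$, the program for $\mu$ has a feasible point $(\hat v,x)$ with $\mu\cdot\hat v>h(\mu)+2\epsilon$. We apply the usual longest-path construction of a potential \citep[as in][]{Rochet}. Give each step $s\to t$ the length $\max_y\mu\cdot x_s(t,y)$. By \eqref{eq:cycle}, no cycle has positive length, so the supremum $\ell_t$ of the lengths of walks ending at $t$ is finite. It satisfies $\ell_s+\mu\cdot x_s(t,y)\le\ell_t$. Now set $b_s=\ell_s\mu$, and subtract $\epsilon\mu$ from $\hat v$ and from every payment.

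A scheme that works for $\mu$ also works near $\mu$. By compactness, the unit sphere is covered by finitely many caps $\Lambda_j=\{\nu:|\nu|=1,\ |\nu-\mu_j|\le\rho_j\}$, with $\rho_j>0$, such that a scheme $(\hat v^j,x^j,b^j)$ works for all unit vectors within $2\rho_j$ of $\mu_j$. Let $\bar b\equiv\max_{j,s}|b_s^j|$, choose $M>0$ with $4\bar b/M\le\min_j\rho_j^2$, and put
\[
K_s\equiv\bigcup_j\big(b_s^j+M\Lambda_j\big).
\]

Given $s$ and a unit vector $\lambda$, let $g=b_s^j+M\nu$, with $\nu\in\Lambda_j$, maximize $\lambda\cdot g$ over $K_s$. Because $\lambda$ lies in some cap, $\lambda\cdot g\ge M-\bar b$. Hence $|\lambda-\nu|^2=2(1-\lambda\cdot\nu)\le4\bar b/M\le\rho_j^2$, and scheme $j$ works for $\lambda$. The payment $x=g+x_s^j$ enforces $e=g+\hat v^j$ at $s$, and
\[
\lambda\cdot x(t,y)<\lambda\cdot(b_t^j+M\nu)\le h_t(\lambda),\qquad
\lambda\cdot e>h_s(\lambda)+h(\lambda)+\epsilon.
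\]
Thus \eqref{eq:key} holds for every $v\in V$. As there are finitely many schemes, one constant $C$ bounds $V$, the sets $K_s$, and all these $x$ and $e$. Lemma~\ref{lem:sg} with $\Pi'=\Pi$ gives $V\subseteq F^\delta(\Pi)$ for all $\delta$ near $1$.
\end{proof}

\end{document}
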